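# Self-Composed Rates: Nearly Tight Bounds on the Worst-Case *pMSE* Cost of Privacy for Correctly Specified Synthesis Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much distributional similarity must be lost when a synthesis model is fitted under $(\epsilon,\delta)$-differential privacy (DP). The model is arbitrary, the data need not be bounded, and similarity is measured by the population *pMSE* or by total variation. Suppose a correctly specified model can be fitted without privacy with error $r(n)$, where $r$ is nonincreasing and $nr(n)$ is nondecreasing. For $\epsilon\le1$ and $0<\delta\le n^{-2}$, we prove that the worst-case private error is $r(1/r(\epsilon n))$, up to constants and factors of $\log(1/\delta)$ in the sample size. Privacy can therefore turn the rate $d/n$ into $d^2/n$, and $n^{-\gamma}$ into $n^{-\gamma^2}$. This shows that the recent reduction from private to non-private distribution learning is essentially optimal. When the model can be fitted from $m$ rows even under misspecification, we improve the private sample size from about $m^2$ to about $m^{3/2}$. We also prove that $m^{1+o(1)}$ rows do not suffice in general, whatever constant loss in accuracy is allowed. The exact exponent in that setting remains open. Our lower bounds use specially constructed discrete models.

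## 1 Introduction

An agency that releases synthetic data first chooses a model, then fits it to the confidential records, and finally samples from the fit. If the fit is differentially private, so is everything sampled from it. The agency would like to know how much worse the private fit has to be than the one it would otherwise have used.

Snoke and Slavković (2018) proposed a private method intended for any synthesis model and for unbounded data. They measured quality by the *pMSE*, which records how well a classifier separates real rows from synthetic ones. In their Gaussian simulations at $\epsilon=1$, private data had about three times the *pMSE* of non-private data drawn from the correct model. We ask how large this gap can be when the model is arbitrary and the best private mechanism is used.

Afzali et al. (2026) recently proved that every learnable model is privately learnable. Their reduction can increase the sample size enormously. We show that this increase is necessary, and we quantify how much it falls when the non-private fit tolerates misspecification.

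We make four contributions. The summary below omits factors of $1/\epsilon$ and logarithms, and all lower bounds assume $\epsilon\le 1$ and $\delta\le n^{-2}$.

1. **A mechanism.** From a learner that reaches error $\eta$ with $m_1$ rows, it produces $m_2$ private rows drawn from a distribution with error $O(\eta)$. It uses $m_1(1+\sqrt{\eta m_2})$ real rows (Theorem 1).
2. **The worst-case rate for correct models.** For every regular rate $r$, the private rate is $r(1/r(n))$ (Theorem 2).
3. **Optimality of the square root.** For small $\eta$, the sample size in item 1 is necessary for learning whenever $m_2\ge1/\eta$ and $m_1\ge m_2\log(1/\eta)$. Here $m_2$ is the number of rows needed to fit under misspecification of order $\eta$ (Theorem 3).
4. **Bounds under an oracle inequality.** An oracle inequality from $m$ rows can be made private with $m^{3/2}$ rows, but in general not with $m^{1+o(1)}$ rows (Corollary 1 and Theorem 4).

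Section 2 gives definitions and reviews earlier work. Section 3 presents the mechanism, and Section 4 states the results on the cost of privacy. Section 5 describes the construction behind all the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Differential Privacy Preliminaries

Rows take values in a standard Borel space. Two datasets are neighbors if they differ in one row. Throughout, $0<\epsilon\le1$ and $0<\delta<1$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Definition 1 (Dwork et al. 2006a,b).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all neighbors $X,X'$ and all events $E$,
$$\Pr(\mathcal M(X)\in E)\le e^\epsilon\Pr(\mathcal M(X')\in E)+\delta .$$

**Proposition 1 (see Dwork and Roth 2014).** Any randomized function of an $(\epsilon,\delta)$-DP output is $(\epsilon,\delta)$-DP. For datasets differing in at most $t$ rows, the inequality in Definition 1 holds with parameters $(t\epsilon,\,te^{t\epsilon}\delta)$.

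The *pMSE* is due to Woo et al. (2009) and Snoke et al. (2018). We use its population value for the best classifier. A row drawn from $P$ or $Q$ with equal probability has propensity score $q/(p+q)$, so
$$pMSE(P,Q)=\frac18\int\frac{(p-q)^2}{p+q}.$$
Densities are taken with respect to any common dominating measure. Every result holds for either choice of loss
$$\ell=4\,pMSE\qquad\text{or}\qquad \ell=\mathrm{TV}.$$
Writing $H^2=\int(\sqrt p-\sqrt q)^2$, we use the standard inequalities
$$\tfrac12H^2\le\ell\le \mathrm{TV}\le H,\qquad 4\,pMSE\le H^2,\qquad P(E)\le2Q(E)+2H^2. \tag{1}$$
They imply $\ell(P,R)\le4\ell(P,Q)+4\ell(Q,R)$.

A *model* $\mathcal P$ is a set of distributions. A *learner* maps i.i.d. rows to a distribution $\hat P$, which need not belong to $\mathcal P$. The private mechanisms in our lower bounds also release a distribution.

**Definition 2.** Let $m(\alpha,\eta)$ be the least number of rows for which some learner has the following property. Whenever the rows come from a distribution $Q$ with $\ell(Q,P)\le\eta$ and $P\in\mathcal P$, it achieves $\ell(\hat P,P)\le\alpha$ with probability at least $0.9$. Write $m(\alpha)=m(\alpha,0)$ for the correctly specified case.

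A learner satisfies an *oracle inequality* if, for rows from any $Q$, it achieves $\ell(\hat P,Q)\le\rho\,\ell(Q,\mathcal P)+\alpha$ with probability at least $0.9$. Here $\rho\ge1$ and $\ell(Q,\mathcal P)=\inf_{P\in\mathcal P}\ell(Q,P)$. This is also called agnostic learning.

### 2.1 Review of Related Methods

With $\delta=0$, even a Gaussian with unbounded mean cannot be learned uniformly (Bun et al. 2019). We therefore allow $\delta>0$. Our lower bounds also apply when $\delta=0$.

Ashtiani conjectured that every learnable model is learnable with $(\epsilon,\delta)$-DP. Bun et al. (2024) gave a model that is learnable to one fixed accuracy but is not privately learnable to that accuracy. For models learnable to every accuracy, Afzali et al. (2026) proved the conjecture using private sampling, a task introduced by Raskhodnikova et al. (2021). In total variation, and suppressing constant confidence levels, their sample size is
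$$O\!\left(m\!\left(\frac{c}{m(\alpha/3)}\right)\frac{\log(1/\delta)}{\epsilon}\right). \tag{2}$$
For agnostic learners their bound is quadratic in the non-private sample size. We know of no earlier lower bound matching (2).

Our mechanism follows their plan of sampling privately and then fitting again. It combines subsample-and-aggregate (Nissim et al. 2007), a private test that the subsample fits agree (Dwork and Lei 2009; Ashtiani and Liaw 2022; Tsfadia et al. 2022), and a Rényi moment bound (Mironov 2017).

Our lower bounds build on the trapdoor idea of Ben-David et al. (2023) and Bun et al. (2024), in which rare rows describe the rest of the distribution. We also use:

- the fingerprinting method (Tardos 2003; Bun et al. 2014; Dwork et al. 2015);
- padding by unanimous coordinates (Peter et al. 2024);
- secret sharing (Shamir 1979).

Theorem 4 exploits the difference between corrupting a distribution and altering a sample, which Blanc et al. (2022) study in general. What is new in our construction is that the trapdoors are themselves learnable at a prescribed rate, and that they can be nested so that the non-private learner survives misspecification.

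## 3 Sampling Private Rows from Non-Private Fits

We fit the model on disjoint subsamples and combine the fitted densities by a weighted average of their middle order statistics. Geometric weights ensure that one subsample has only a small multiplicative effect on the result.

Given $\eta\in(0,1]$ and a number $m$ of output rows, set
$$L=\log\frac{10^4m}{\delta},\qquad \lambda=\frac{10^{-4}\epsilon}{L+\sqrt{L\eta m}},\qquad K=1+\lceil L/\lambda\rceil,\qquad k=10K .$$

**Algorithm 1.** *Input: a learner $\mathcal A$ that uses $m_1$ rows, and a dataset of $km_1$ rows.*

1. Run $\mathcal A$ on $k$ disjoint subsamples to obtain densities $q_1,\dots,q_k$.
2. Let $Z$ be the size of the largest set of indices whose densities have pairwise $H^2\le8\eta$. If $Z+\mathrm{Lap}(2/\epsilon)<0.8k$, return failure.
3. Let $q_{(1)}\ge\dots\ge q_{(k)}$ be the pointwise order statistics, and put
$$U=\sum_{i=4K+1}^{5K}c_i\,q_{(i)},\qquad c_i\propto e^{\lambda i},\quad \sum_i c_i=1 .$$
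4. Draw a Poisson process with intensity $40mU$. Return $m$ of its points chosen at random, or failure if there are too few.

The measure with density $U$ does not depend on the choice of dominating measure, so we may use the sum of the $k$ fits. No bounds on the data are needed.

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP for every learner $\mathcal A$, and it uses at most*
$$C\,m_1\,\frac{L\,(L+\sqrt{L\eta m})}{\epsilon}$$
*rows. Suppose the rows are i.i.d. from $P$, and $\mathcal A$ has loss at most $\eta'\le\min(\eta,1/80)$ with probability at least $0.9$. Then, with probability at least $0.99$, the algorithm returns $m$ rows that are conditionally i.i.d. from a distribution $Q$ with $\ell(Q,P)\le80\eta'$.*

The proof is in Appendix A. Each output row has privacy loss $O(\lambda)$. When the fits agree, the variance of that loss is only $O(\lambda^2\eta)$, which gives the term $\sqrt{\eta m}$.

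**Corollary 1.** *Each of the following can be achieved by an $(\epsilon,\delta)$-DP learner with probability at least $2/3$. In each case $L$ is evaluated at the stated value of $m$.*

*(a) Loss $\alpha$ on $\mathcal P$ from $C\,m(\eta)\,(1+\sqrt{\eta m})\,L^2/\epsilon$ rows, where $\eta\le1/80$ and $m=m(\alpha,80\eta)$.*

*(b) Loss $\alpha$ on $\mathcal P$ from $C\,m\big(\tfrac1{16000\,m}\big)\,L^2/\epsilon$ rows, where $m=m(\alpha)$.*

*(c) Loss $C\rho\,(\rho\,\ell(P,\mathcal P)+\alpha)$ for every $P$ from $Cm^{3/2}L^2/\epsilon$ rows, if an oracle inequality with parameters $\rho,\alpha$ holds from $m$ rows.*

*Proof.* In each case we run a non-private learner on the output of Algorithm 1. Part (a) is immediate.

For (b), take $\eta=1/(16000m)$. Then $\mathrm{TV}(Q^m,P^m)\le\sqrt{mH^2(Q,P)}\le0.1$, so the learner for correct models still succeeds with probability $0.8$.

For (c), use the agnostic learner in both roles, with $\eta=1$ and $\eta'=\rho\,\ell(P,\mathcal P)+\alpha$. If $\eta'>1/80$, the claim is trivial. Otherwise $\ell(Q,P)\le80\eta'$ and $\ell(Q,\mathcal P)\le324\eta'$, so the final loss is at most $C\rho\eta'$. ∎

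## 4 Theoretical Results for the Cost of Privacy

### 4.1 Correctly Specified Models

Call $r:(0,\infty)\to(0,1]$ a *regular rate* if $r=1$ on $(0,1]$, $r$ is nonincreasing, and $xr(x)$ is nondecreasing. Its *self-composition* is
$$r^\circ(x)=r\big(1/r(x)\big).$$

**Theorem 2.** *Let $r$ be a regular rate. The following hold for all $n\ge n_0$, $\epsilon\le1$ and $0<\delta\le n^{-2}$, where $n_0$ is an absolute constant.*

*(a) Suppose a model can be learned from $\nu$ rows with expected loss at most $C_1r(\nu)$, for every $\nu$. Then some $(\epsilon,\delta)$-DP learner with $n$ rows has, with probability at least $2/3$, loss at most*
$$C\,r^\circ\!\left(\frac{\epsilon n}{\log^2(1/\delta)}\right),$$
*where $C$ depends only on $C_1$.*

*(b) There is a single model on a countable space, learnable with expected loss at most $Cr(\nu)$ for every $\nu$, with the following property. Every $(\epsilon,\delta)$-DP learner with $n$ rows has, on some member and with probability at least $2/3$, loss at least*
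$$c\,r^\circ\!\left(\frac{\epsilon n}{\log(1/\delta)}\right).$$

Part (b) is the main result. In total variation, the bound (2) matches it up to constants, including the dependence on $\epsilon$ and $\delta$. Part (a) supplies the upper bound for the *pMSE*. Table 1 gives examples.

**Table 1.** Worst-case private rates, omitting logarithms and truncation at 1.

| Non-private rate | Private rate |
|---|---|
| $d/n$ | $d^2/(\epsilon n)$ |
| $\sqrt{d/n}$ | $(d^3/(\epsilon n))^{1/4}$ |
| $n^{-\gamma}$, $0<\gamma\le1$ | $(\epsilon n)^{-\gamma^2}$ |

The composition arises as follows. At sample size $n$, a learner may leave a region of mass $r(n)$ poorly estimated, so the rows in that region need not repeat. Yet one such row appears after only $1/r(n)$ draws. That row can therefore be responsible for describing a second region of mass $r(1/r(n))$. A private learner cannot use descriptions that it has seen only a few times, so it loses the second region.

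### 4.2 Models That Tolerate Misspecification

A learner that tolerates misspecification cannot depend on a region of very small mass. Corollary 1(a) turns this tolerance into a saving, and the next theorem shows that the saving is the right one up to logarithms.

**Theorem 3.** *Fix $\alpha\in(0,1/16]$. There are constants $c,C$, depending only on $\alpha$, such that the following holds. For all $\eta\le c$, $m_2\ge1/\eta$, $m_1\ge m_2\log(1/\eta)$ and $\epsilon\le1$, there is a finite model with*
$$m(\eta)\le Cm_1,\qquad m(\alpha,80\eta)\le Cm_2 .$$
*For $n=\lfloor c\,m_1\sqrt{\eta m_2}/\epsilon\rfloor$ and $\delta\le n^{-2}$, every $(\epsilon,\delta)$-DP learner with $n$ rows has loss above $1/16$ on some member, with probability at least $2/3$.*

One might hope that a full oracle inequality makes privacy cost only logarithmic factors. It does not.

**Theorem 4.** *The constants $c,C$ below are absolute.*

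*(a) For every integer $s\ge2$ and infinitely many $m$, there is a finite model with a learner that uses $m$ rows and satisfies*
$$E\,\ell(\hat P,Q)\le C\big(\ell(Q,\mathcal P)+2^{-s}\big)\quad\text{for all }Q,$$
*while private learning fails with $n=\lfloor m^{1+1/(10s)}\rfloor$ rows.*

*(b) For infinitely many $d$, there is a finite model with learners that satisfy*
$$E\,\ell(\hat P,Q)\le C\big(\ell(Q,\mathcal P)+d/\nu\big)\quad\text{for all }Q\text{ and all sample sizes }\nu,$$
*while private learning fails with $n=\lfloor d\,e^{c\sqrt{\log d}}\rfloor$ rows.*

*Here "fails" means that, for $\delta\le n^{-2}$, every $(1,\delta)$-DP learner has loss above $1/16$ on some member of the model, with probability at least $2/3$.*

Taking $s$ large in (a) rules out any general reduction that uses $m^{1+o(1)}$ rows and multiplies the error by a fixed constant. The private learner fails even though it is tested only on correctly specified data. Theorems 2–4 are proved in Appendix C.

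## 5 Key Tree Models

All the lower bounds come from one construction. A member of the model is a large table, and a row reveals one entry of the table. Some entries are *keys*, which are nearly complete copies of other parts of the table.

**The tree.** Take a rooted tree with *nodes* at levels $1,\dots,s$ and *leaves* at level $s+1$. A node at level $j$ has $b_j$ children. Write $D=b_s$.

**The blocks.** Each vertex $v$ has a block $B_v$, which is a list of symbols indexed by *positions*. Blocks are defined from the bottom up.

- A leaf block has one position, holding a symbol in $\{1,\dots,100\}$.
- A *key* of a node lists, for each child $u$, either the whole block $B_u$ or an erasure mark. We identify the possible keys of a node with the elements of a finite cyclic group.
- The block of a level-$j$ node stores $N_j$ keys. In the *plain* encoding, each key occupies one position. In the *split* encoding, a key $\xi$ occupies two positions, holding $R$ and $R+\xi$ for a group element $R$ called its pad.

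There may also be a *master block* with threshold $T$. Its positions are the nonzero elements $x$ of a sufficiently large finite field. Position $x$ holds $f(x)$, where $f$ is a polynomial of degree less than $T$ and $f(0)$ encodes all the other blocks.

**The rows.** Choose level $j$ with probability $w_j$, where level $0$ is the master block. Then choose a block at that level and a position in it uniformly. The row records the block's name, the position and its symbol. Any remaining probability goes to one fixed, known row.

**The model.** The model consists of all tables in which every level-$j$ key erases at most a fraction $2\zeta_j$ of the children.

The sampled positions have the same law for every table. Call a key *exposed* if all of its positions occur in the data.

**Lemma 1.** *Consider $n$ rows and an integer $t\ge1$. Suppose that:*

- *there are $T$ or more master rows with probability at most $\gamma_0$ (take $\gamma_0=0$ if there is no master block);*
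- *in a given level-$j$ block, the expected number of exposed keys is at most $k_j$;*
- *in that block, some key occupies more than $t$ rows with probability at most $\gamma_j$.*

*Put*
$$\Gamma=\gamma_0+\frac nD+\sum_{j=1}^s\left[\gamma_j+\pi k_j\left(\frac{e^{t\epsilon}-1}{\sqrt{\zeta_jb_j}}+2te^{t\epsilon}\delta\right)+b_1\cdots b_{j-1}\,e^{-\zeta_jb_j/3}\right].$$
*If $\Gamma\le1/10$, then every $(\epsilon,\delta)$-DP learner has loss above $w_{s+1}/8$ on some member, with probability at least $2/3$.*

The proof is in Appendix B. A learner could reach a leaf through a key at any level, so all these routes must be controlled together. We erase the path to a random leaf one edge at a time, starting at the root. Once a node's block has been erased from its parent's keys, its own keys enter the data through only a few rows. Fingerprinting then shows that erasing the next edge makes little difference.

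For the non-private learners we need a validation step. A *candidate* $g$ assigns a symbol to every position, and so defines a distribution. A row *contradicts* $g$ if it lies outside the support of that distribution. For a member $P$, let $e(g)$ be the $P$-probability of a contradiction. This equals the total variation distance from the candidate to $P$.

**Lemma 2.** *From a finite list $\mathcal G$, choose the candidate $\hat g$ contradicted by the fewest of $\nu$ fresh rows from $Q$. Then, for every member $P$,*
$$E\,e(\hat g)\le8\min_{g\in\mathcal G}e(g)+10H^2(P,Q)+\frac{4\log|\mathcal G|}{\nu}.$$

*Proof.* Let $q_g$ be the $Q$-probability of contradicting $g$, and let $X_g$ be the observed count. Since $Ee^{-X_g}\le e^{-(1-1/e)\nu q_g}$, Jensen's inequality gives
$$E\max_g\,[(1-1/e)\nu q_g-X_g]\le\log|\mathcal G|.$$
Also $EX_{\hat g}\le\nu\min_gq_g$. Hence $Eq_{\hat g}\le2\min_gq_g+2\log|\mathcal G|/\nu$. Now apply the last inequality in (1) in both directions. ∎

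## 6 Conclusions and Future Work

No mechanism can guarantee a *pMSE* within a constant factor of the non-private one for every synthesis model. For correctly specified models, the worst-case private rate is the self-composition of the non-private rate, up to logarithms. Tolerance of misspecification reduces the cost, but even a parametric oracle inequality does not reduce it to logarithmic factors.

These are worst-case statements. The hard models are artificial and have very large sample spaces, and the loss refers to the best classifier rather than to a small tree. They do not predict a large cost for familiar models such as Gaussians. They show that any better general guarantee needs assumptions beyond the non-private error rate.

We have not determined the exponent for agnostic learners. Corollary 1 gives $3/2$, while the exponent in Theorem 4 approaches $1$ as the permitted loss in accuracy grows. It is open whether such a trade-off can be achieved by a mechanism. One factor of $\log(1/\delta)$ also remains between the *pMSE* bounds in Theorem 2.

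## References

Afzali, M., H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, and V. Singhal (2026). Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.

Ashtiani, H. and C. Liaw (2022). Private and polynomial time algorithms for learning Gaussians and beyond. *COLT*.

Ben-David, S., A. Bie, G. Kamath, and T. Lechner (2023). Distribution learnability and robustness. *NeurIPS*.

Blanc, G., J. Lange, A. Malik, and L.-Y. Tan (2022). On the power of adaptivity in statistical adversaries. *COLT*.

Bun, M., G. Kamath, A. Mouzakis, and V. Singhal (2024). Not all learnable distribution classes are privately learnable. *ALT*. arXiv:2402.00267.

Bun, M., G. Kamath, T. Steinke, and Z. S. Wu (2019). Private hypothesis selection. *NeurIPS*.

Bun, M., J. Ullman, and S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.

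Dwork, C., K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor (2006a). Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*.

Dwork, C. and J. Lei (2009). Differential privacy and robust statistics. *STOC*.

Dwork, C., F. McSherry, K. Nissim, and A. Smith (2006b). Calibrating noise to sensitivity in private data analysis. *TCC*.

Dwork, C. and A. Roth (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9, 211–407.

Dwork, C., A. Smith, T. Steinke, J. Ullman, and S. Vadhan (2015). Robust traceability from trace amounts. *FOCS*.

Mironov, I. (2017). Rényi differential privacy. *CSF*.

Nissim, K., S. Raskhodnikova, and A. Smith (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.

Peter, N., E. Tsfadia, and J. Ullman (2024). Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. *COLT*.

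Raskhodnikova, S., S. Sivakumar, A. Smith, and M. Swanberg (2021). Differentially private sampling from distributions. *NeurIPS*.

Shamir, A. (1979). How to share a secret. *Communications of the ACM* 22, 612–613.

Snoke, J., G. M. Raab, B. Nowok, C. Dibben, and A. Slavković (2018). General and specific utility measures for synthetic data. *Journal of the Royal Statistical Society A* 181, 663–688.

Snoke, J. and A. Slavković (2018). pMSE mechanism: Differentially private synthetic data with maximal distributional similarity. arXiv:1805.09392.

Tardos, G. (2003). Optimal probabilistic fingerprint codes. *STOC*.

Tsfadia, E., E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer (2022). FriendlyCore: Practical differentially private aggregation. *ICML*.

Woo, M.-J., J. P. Reiter, A. Oganian, and A. F. Karr (2009). Global measures of data utility for microdata masked for disclosure limitation. *Journal of Privacy and Confidentiality* 1, 111–124.

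## Appendix A: Proof of Theorem 1

**An order-statistic bound.** Let $G$ be a set of at least $7K$ indices. Let $q^+$ and $q^-$ be the pointwise $K$-th largest and $K$-th smallest of $\{q_j:j\in G\}$. At most $3K$ indices lie outside $G$, so
$$q^-\le q_{(5K)}\le U\le q_{(4K)}\le q^+ .$$
For a value $u\in[q^-,q^+]$, at least $K$ members of $G$ have $q_j\ge u$, and at least $K$ have $q_j\le u$. Therefore, for every density $p$, pointwise,
$$|u-p|\le\frac1K\sum_{j\in G}|q_j-p|,\qquad(\sqrt u-\sqrt p)^2\le\frac1K\sum_{j\in G}(\sqrt{q_j}-\sqrt p)^2. \tag{3}$$

**Privacy of the sampling step.** Condition on the internal randomness of $\mathcal A$, and consider neighbors $X,X'$. Their fits differ in at most one index. Suppose $Z\ge0.75k$ for at least one of them. Then there is a set $G$ of at least $7K$ unchanged fits with pairwise $H^2\le8\eta$. Define $q^\pm$ from this set. Applying (3) with $p$ equal to one of these fits gives
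$$\int(\sqrt{q^+}-\sqrt{q^-})^2\le320\eta. \tag{4}$$
Also $\int q^+\le|G|/K\le10$.

Put $\beta=2e^{-L}$. The weights satisfy $c_i\le2\lambda$ and $c_{4K+1}\le\lambda\beta$. Since $q'_{(i)}\le q_{(i-1)}$, and likewise with the datasets exchanged,
$$U'\le e^\lambda U+\lambda\beta q^+,\qquad|U-U'|\le2\lambda(q^+-q^-).$$
Let $V=U+\beta q^+$ and $V'=U'+\beta q^+$. Then $e^{-\lambda}V\le V'\le e^\lambda V$ and $q^-\le V\le2q^+$. Consequently
$$\frac{(V-V')^2}{V}\le4\lambda^2\min\left\{2q^+,\frac{(q^+-q^-)^2}{q^-}\right\}\le36\lambda^2(\sqrt{q^+}-\sqrt{q^-})^2. \tag{5}$$
For the last step, use the first term of the minimum if $q^+>4q^-$, and the second otherwise.

Let $\Pi_V$ be the law of a Poisson process with intensity $40mV$, and let $\Lambda=d\Pi_{V'}/d\Pi_V$. Set $a=1+4L/\epsilon$, so that $a\lambda\le1$. With $h=V'/V$, the Poisson moment formula and Taylor's theorem give
$$\log E_{\Pi_V}\Lambda^a=40m\int V\,[h^a-1-a(h-1)]\le80ma^2\int\frac{(V-V')^2}{V}\le L.$$
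The last inequality follows from (4), (5) and the choice of $\lambda$. By Markov's inequality,
$$\Pi_{V'}(\Lambda>e^{\epsilon/2})\le e^{-(a-1)\epsilon/2}e^L=e^{-L}.$$

Passing from $U$ to $V$, or from $U'$ to $V'$, adds an independent Poisson process of total intensity at most $400m\beta=0.08\delta$. Hence, for every event $E$,
$$\Pi_{U'}(E)\le e^{\epsilon/2}\Pi_U(E)+(1+e^{1/2})\,0.08\delta+e^{-L}\le e^{\epsilon/2}\Pi_U(E)+\delta .$$

**Privacy of the whole algorithm.** The statistic $Z$ has sensitivity $1$. The probabilities of passing and failing step 2 therefore change by factors of at most $e^{\epsilon/2}$. Together with the last display, this proves the DP inequality in the case considered above.

If instead $Z<0.75k$ for both datasets, each passes with probability at most $e^{-\epsilon k/40}\le\delta$. The DP inequality again follows.

**Accuracy.** Let $G$ index the fits with loss at most $\eta'$. By Hoeffding's inequality and the Laplace tail bound, except with probability $0.005$ we have $|G|\ge0.85k$ and the test passes.

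By (1) and (3), $\|\sqrt U-\sqrt p\|_2^2\le20\eta'\le1/4$. In particular $\int U\ge1/4$. Let $Q$ have density $U/\int U$. Normalizing a vector at most doubles its distance from a unit vector, so $H^2(Q,P)\le80\eta'$. This proves the claim for the *pMSE*. For total variation, (3) gives $\mathrm{TV}(Q,P)\le\|U-p\|_1\le20\eta'$.

The number of Poisson points has mean at least $10m$, so it is below $m$ with probability at most $e^{-6}$. Given their number, the points are i.i.d. from $Q$. ∎

## Appendix B: Proof of Lemma 1

**A random table.** Choose leaf symbols, pads and the nonconstant coefficients of the master polynomial independently and uniformly. For each child $u$ of a level-$j$ node, choose $p_u$ independently as follows. With probability $1-\zeta_j$ set $p_u=1$. Otherwise draw it from the density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Key $i$ of the parent retains $B_u$ when $E_{iu}=1$, where the $E_{iu}$ are conditionally independent Bernoulli$(p_u)$ variables.

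By a Chernoff bound, this table lies outside the model with probability at most
$$\sum_jb_1\cdots b_{j-1}e^{-\zeta_jb_j/3}\le1/10 .$$
Privacy holds for all datasets, so we may work with the unrestricted random table.

Fewer than $T$ distinct evaluations of the master polynomial are independent and uniform, whatever $f(0)$ is. At a cost of $\gamma_0$ in probability, we therefore replace the master block by independent uniform symbols.

From the output $\hat P$, guess each leaf's symbol by taking one with the largest mass at that leaf.

**Erasing a path.** Choose a uniformly random leaf, with path $v_1,\dots,v_{s+1}$ from the root. In experiment $j$, set $p_{v_2},\dots,p_{v_j}$ to zero and leave the other choices unchanged. Let $F_j$ be the probability that the guess at $v_{s+1}$ is correct.

Experiment $1$ is the original one. In experiment $s+1$, the leaf's symbol occurs in no key, so it affects the data only if the leaf itself is sampled. Thus
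$$F_{s+1}\le\frac1{100}+\frac nD. \tag{6}$$
We will show that
$$F_j-F_{j+1}\le\gamma_j+\pi k_j\left(\frac{e^{t\epsilon}-1}{\sqrt{\zeta_jb_j}}+2te^{t\epsilon}\delta\right). \tag{7}$$

Work in experiment $j$, and condition on $v=v_j$ and on the sampled positions. Write $b=b_j$ and $\zeta=\zeta_j$, and let $I$ index the exposed keys of $v$. At a cost of $\gamma_j$, assume each key of $v$ occupies at most $t$ rows.

The block $B_v$ occurs in no key, because $v$ is the root or $p_v=0$. So it affects only the rows sampled from it. For a split key with exactly one observed position, the observed symbol is uniform and independent of the key. We treat that symbol as the key's independent random input, in place of its pad. The data then do not depend on $E_{iu}$ for $i\notin I$.

Condition further on all random inputs to the table except the $p_u$ and $E_{iu}$ for children $u$ of $v$. The data are now a function of the vectors $E_i=(E_{iu})_u$ for $i\in I$. Changing one such vector changes at most $t$ rows.

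**The fingerprinting identity.** Let $A_u\in[0,1]$ be the fraction of leaves at or below $u$ that are guessed correctly. Put $g_u(p)=E[A_u\mid p_u=p]$. This is a polynomial, and
$$g_u'(p)=\sum_{i\in I}E\left[A_u\frac{E_{iu}-p}{p(1-p)}\,\Big|\,p_u=p\right].$$
The conditional value of $F_j-F_{j+1}$ is $b^{-1}\sum_u\,(E\,g_u(p_u)-g_u(0))$.

Let $\tau(p)=\Pr(p_u>p)$. Define $S_{iu}=0$ when $p_u=1$, and otherwise
$$S_{iu}=\frac\pi\zeta\,\tau(p_u)\,\frac{E_{iu}-p_u}{\sqrt{p_u(1-p_u)}} .$$
On $(0,1)$ the variable $p_u$ has density $\zeta/(\pi\sqrt{p(1-p)})$. Therefore
$$E\,g_u(p_u)-g_u(0)=\int_0^1g_u'(p)\,\tau(p)\,dp=\sum_{i\in I}E[A_uS_{iu}]. \tag{8}$$
Given the $p_u$, the scores $S_{iu}$ are independent with mean zero. They satisfy $ES_{iu}^2\le\pi^2/\zeta$ and $E|S_{iu}|\le\pi$.

**Applying privacy.** Fix $i\in I$. Let $A'_u$ be the value of $A_u$ when the mechanism is run with $E_i$ replaced by a conditionally independent copy. Keeping the original scores, set
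$$Y=\frac1b\sum_uA_uS_{iu},\qquad Y'=\frac1b\sum_uA'_uS_{iu},\qquad W=\frac1b\sum_u|S_{iu}| .$$
Given the $p_u$, the vector $A'$ is independent of $E_i$. Hence $EY'=0$ and $E|Y'|\le\pi/\sqrt{\zeta b}$. Also $EW\le\pi$.

Conditional on both datasets and the scores, $Y$ and $Y'$ are the same function of the two outputs, and this function is bounded in absolute value by $W$. Apply Proposition 1 to the level sets of its positive and negative parts, integrate, and average. This gives
$$EY\le EY'+(e^{t\epsilon}-1)\,E|Y'|+2te^{t\epsilon}\delta\,EW .$$
Summing over $i\in I$ and using (8) and $E|I|\le k_j$ proves (7).

**From guesses to loss.** By (6) and (7), the expected fraction of correct guesses for the original random table is at most $0.01+\Gamma\le0.11$. So at least half the guesses are correct with probability at most $0.22$. Conditional on the table lying in the model, this probability is at most $0.22/0.9<1/3$. The same bound therefore holds for some member $P$.

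Consider a wrongly guessed leaf of mass $\mu$, at which $\hat P$ gives mass $x$ to the true symbol. It gives at least $x$ to a false symbol. The leaf thus contributes at least $(\sqrt\mu-\sqrt x)^2+x\ge\mu/2$ to $H^2$. If more than half the guesses are wrong, then $\ell\ge H^2/2>w_{s+1}/8$. ∎

## Appendix C: Proofs of Theorems 2–4

None of the non-private bounds below depends on $D$. We choose $D$ last, so large that the terms of $\Gamma$ involving it total at most $0.01$.

### C.1 Proof of Theorem 2

Regularity gives $r(x)\ge1/x$ for $x\ge1$. It also gives $r(x/A)\le Ar(x)$ and $r^\circ(x/A)\le Ar^\circ(x)$ for $A\ge1$. Finally,
$$r(y)\,e^{-\nu/(Ay)}\le A\,r(\nu)\qquad(A,y,\nu\ge1). \tag{9}$$
For $\nu\le y$ this is monotonicity. For $\nu>y$, use $e^{-z}\le1/z$ and $yr(y)\le\nu r(\nu)$.

**(a)** Assume $C_1\ge1$. Take
$$m_1=\left\lfloor \frac{c\epsilon n}{\log^2(1/\delta)}\right\rfloor,\qquad\eta=10C_1r(m_1),\qquad m=\left\lfloor\frac1{16000\eta}\right\rfloor .$$
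If $m_1=0$ or $m=0$, the claim is trivial for a large enough $C$. Otherwise $m\le n$ and $\eta m\le1$, so Algorithm 1 needs at most $n$ rows when $c$ is small.

By Markov's inequality, the learners with $m_1$ and $m$ rows have losses at most $\eta$ and $10C_1r(m)$ respectively, each with probability $0.9$. The argument for Corollary 1(b) gives private loss at most $10C_1r(m)\le Cr^\circ(m_1)$. Regularity completes the proof.

**(b)** For integers $1\le t\le n$, put $x=n/t$. Use a plain key tree with $s=1$, a master block with $T=1$, and
$$w_0=\frac1{100n},\quad w_1=\frac{r(x)}{128},\quad w_2=\frac{r^\circ(x)}2,\quad N_1=\lceil xr(x)\rceil,\quad\zeta_1=\frac1n .$$
Each key has mass between $1/(256x)$ and $1/(128x)$. Attach the label $(n,t)$ to every row, and let $\mathcal P$ be the union of these models over all $(n,t)$.

*Non-private learning.* The learner reads the label and records every key it sees. It fills in the leaves from the first key. If it sees a master row, it recovers the whole table. From $\nu$ rows, its expected total variation error is at most
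$$w_1e^{-\nu/(256x)}+w_2e^{-w_1\nu}+(w_0+2\zeta_1)\,e^{-\nu/(100n)} .$$
Applying (9) with $y=x$, $y=1/r(x)$ and $y=n$ bounds the three terms by $Cr(\nu)$.

*Private learning.* Given $n,\epsilon,\delta$, take
$$t=\min\left\{n,\left\lceil\frac{\log(1/\delta)}{4\epsilon}\right\rceil\right\}.$$
Then $t\ge\frac12\log n$ and $e^{t\epsilon}\le e\,\delta^{-1/4}$. We check Lemma 1.

- We have $\gamma_0\le0.01$.
- A key occupies at most $t/128$ rows in expectation. Since $N_1\le2n$, we may take $\gamma_1=2n(e/128)^t\le2n^{-1/2}$.
- With $k_1=N_1\le2n/t$, the term containing $\delta$ is at most $4\pi e\,n\delta^{3/4}\le35n^{-1/2}$.
- Since $e^{t\epsilon}\le e^n$, the choice of $D$ can be made from $n$ alone.

Thus $\Gamma\le1/10$ for $n\ge n_0$, and Lemma 1 gives loss above $r^\circ(x)/16$. Finally $x\le\max\{1,4\epsilon n/\log(1/\delta)\}$, so $r^\circ(x)\ge\frac14r^\circ(\epsilon n/\log(1/\delta))$. ∎

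### C.2 The Effect of Misspecification

Let $P$ be a member of a key tree model, let the rows come from $Q$, and write $H^2=H^2(P,Q)$. Call a position *weak* if $Q$ gives its true row less than a quarter of its $P$-mass. Weak positions have total $P$-mass at most $4H^2$.

Call a node *damaged* if more than a quarter of the positions in its block are weak. Then
$$\text{the blocks of damaged nodes have total }P\text{-mass at most }16H^2. \tag{10}$$

### C.3 Proof of Theorem 3

Let $A$ be a large constant depending on $\alpha$. Use a plain key tree with $s=2$, no master block, and
$$w_1=\frac1{100m_1},\quad w_2=A\eta,\quad w_3=1-w_1-w_2,$$
$$\zeta_1=\frac1{100A},\quad\zeta_2=\frac\eta{100},\quad b_1=\lceil2000A\eta m_2\rceil .$$
For small $\eta$ we have $w_3\ge1/2$. Each level-2 block has mass at least $1/(4000m_2)$.

*Correct specification.* Fill in the level-2 blocks from one root key. Fill in the leaves below each level-2 node from one directly observed key of that node. From $\nu$ rows, the expected total variation error is at most
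$$w_1+w_2\,(2\zeta_1+e^{-\nu w_1})+2\zeta_2+e^{-\nu/(4000m_2)} .$$
Since $m_1\ge m_2\log(1/\eta)\ge1/\eta$, this is at most $\eta/10$ for $\nu=Cm_1$. Markov's inequality gives $m(\eta)\le Cm_1$.

*Misspecification.* Suppose $\ell(Q,P)\le80\eta$, so that $H^2\le160\eta$. Draw $\nu$ rows. Form a candidate by choosing, for each level-2 node, one of its observed keys or none. Use the chosen keys to fill in the leaves, and put a default symbol everywhere else. If node $v$ has $n_v$ rows, there are at most $\prod_v(1+n_v)\le e^\nu$ candidates.

By (10), at most a fraction $2560/A$ of the level-2 nodes are damaged. At an undamaged node, true rows have $Q$-mass at least $c/m_2$. The best candidate therefore has expected error at most
$$w_1+w_2+2\zeta_2+2560/A+e^{-c\nu/m_2}.$$
Apply Lemma 2 with $\lceil A\nu\rceil$ further rows. Choose $A$ large, then $\nu/m_2$ large, and then $\eta$ small. The expected error becomes at most $\alpha/10$, so $m(\alpha,80\eta)\le Cm_2$.

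*Private learning.* Take $t=1$, and take $N_1,N_2$ so large that $\gamma_1+\gamma_2\le0.01$. We may use $k_1=n/m_1$ and $k_2=n$. Since $\zeta_1b_1\ge20\eta m_2\ge20$,
$$\Gamma\le0.02+e^{-20/3}+\frac{2\pi\epsilon n}{m_1\sqrt{20\eta m_2}}+4\pi e\,n\delta .$$
The third term is at most $0.01$ when $c$ is small. The fourth is at most $35/n$, which is at most $0.01$ once $n\ge3500$.

For smaller $n$, no key at all appears in the data, except with probability at most $3500(w_1+w_2)$. We may then use $k_1+k_2\le n(w_1+w_2)$ in Lemma 1, which makes the $\delta$ terms at most $0.01$ for small $\eta$. In either case Lemma 1 gives loss above $w_3/8\ge1/16$. ∎

### C.4 Proof of Theorem 4

Take integers $s\ge2$ and $\kappa\ge2^s$, and put
$$b=\kappa^8,\qquad M=2^{s+1}b^s,\qquad n_*=\kappa M .$$
Use a split key tree with $b_1=\dots=b_{s-1}=b$ and $\zeta_j=2^{-s}$. Give the levels masses
$$w_0=2^{-s-1},\qquad w_j=2^{j-s-2}\quad(1\le j\le s+1).$$
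These sum to $1$, and $w_{s+1}=1/2$. For $j\le s$, a level-$j$ block has mass $\mu_j=w_j/b^{j-1}$, and its children's blocks have total mass $2\mu_j$. Set
$$N_j=(M\mu_j)^2\ge b^2,\qquad T=100\,n_*w_0 .$$
Take the master field to have more than $10^4T^2$ elements.

**Private learning.** Apply Lemma 1 with $n_*$ rows, $t=2$, $\epsilon=1$ and $\delta\le M^{-2}$. Markov's inequality gives $\gamma_0\le0.01$.

A given level-$j$ key is exposed with probability at most $(n_*\mu_j/(2N_j))^2\le\kappa^2/N_j$, so we may take $k_j=\kappa^2$. It occupies three or more rows with probability at most $(\kappa/\sqrt{N_j})^3$, so we may take $\gamma_j=\kappa^{-5}$. Since $\zeta_jb\ge\kappa^7$,
$$\Gamma\le0.02+Cs\left(\kappa^{-3/2}+\kappa^2M^{-2}+\kappa^{8s}e^{-\kappa^7/3}\right).$$
As $s\le\log_2\kappa$, this is at most $1/10$ once $\kappa$ exceeds an absolute constant. Private learning then fails with $n_*$ rows, and hence with any smaller number.

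**Non-private learning.** We show that, for every $\nu\ge120sM$, some learner satisfies
$$E\,\mathrm{TV}(\hat P,P)\le C\left(H^2(P,Q)+\min\left\{2^{-s},\frac T\nu\right\}+\frac{sM}\nu\right) \tag{11}$$
for all $Q$ and all members $P$. Divide the rows into three parts of size $\lfloor\nu/3\rfloor$.

*First part: a list of candidates.* Use a Poisson number of rows with mean $20sM$, truncated at $40sM$. Truncation occurs with probability at most $2^{-s}$, and we ignore it at that cost.

Each pair of observed rows at the two positions of a key yields a possible key by subtraction. Form a candidate by choosing one possible key, or none, at every node. Use each chosen key to fill in the blocks of that node's children, and put a default symbol everywhere else. A node with $n_v$ rows offers at most $1+n_v^2/4\le e^{n_v}$ choices, so the list has size at most $e^{40sM}$.

An undamaged level-$j$ node has at least $N_j/2$ keys with no weak position. For each of their positions, the number of true rows is Poisson with mean at least $2.5s/\sqrt{N_j}$, and this lower bound is at most $1$. These true rows therefore appear independently, each with probability at least $1.25s/\sqrt{N_j}$. The probability that no true key of the node is recovered is at most $e^{-0.78s^2}\le2^{-s}$.

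The best candidate errs only on the root and master blocks, on erased entries, and on children of nodes where no true key was recovered. Children have twice the mass of their parent, so (10) gives
$$E\min_ge(g)\le32H^2+5\cdot2^{-s}. \tag{12}$$

*Second part: the master block.* Divide the master rows into consecutive groups of $4T$. In each full group, look for a polynomial of degree less than $T$ that agrees with at least $3T$ rows. Take the most frequent result, and add the table that it describes, if any, to the list.

Suppose $H^2\le10^{-5}w_0$. Then $Q$ gives the master block mass at least $w_0/2$. Normalizing the restricted square-root densities shows that the conditional laws of a master row under $P$ and $Q$ are within $2H/\sqrt{w_0}<0.01$ in total variation.

Couple each group with a sample from the conditional law under $P$. With probability at least $0.9$, at least $3T$ rows of the group are true and have distinct positions. Any polynomial agreeing with $3T$ rows then agrees with the true one at $2T$ distinct points, and so equals it.

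Chernoff bounds for the number of groups and for the vote show that the true table is added except with probability $Ce^{-c\nu w_0/T}$. This part of the data is independent of the first. Hence the best error in the enlarged list has expectation at most
$$32H^2+C\,2^{-s}\min\left\{1,\frac{T}{\nu w_0}\right\}\le C\left(H^2+\min\left\{2^{-s},\frac T\nu\right\}\right).$$
If instead $H^2>10^{-5}w_0$, the right side of (12) is already at most $CH^2$.

*Third part: validation.* Lemma 2 now gives (11). By (1), the same bound holds for $E\,\ell(\hat P,Q)$ with $\ell(Q,\mathcal P)$ in place of $H^2(P,Q)$.

**Choosing the parameters.** For (a), fix $s$, let $\kappa\to\infty$, and take $m=120s2^sM$. Then (11) gives the stated oracle inequality. Moreover $m^{1+1/(10s)}=O_s(\kappa^{8s+0.8})$, while $n_*=2^{s+1}\kappa^{8s+1}$. So $n\le n_*$ for large $\kappa$.

For (b), take $\kappa=2^s$ and $d=120sM$, so that $T=50M$. Then (11) gives the stated bound for $\nu\ge d$, and the bound is trivial for $\nu<d$. Since $\log d=\Theta(s^2)$, for large $s$ we have
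$$n_*=\frac{2^s\,d}{120s}\ge d\,e^{c\sqrt{\log d}} .$$

In both cases $n\ge M$, so $\delta\le n^{-2}$ implies the condition $\delta\le M^{-2}$ used above. ∎
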